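# $H_\infty$ Scenario Tracking Solves Linear Quadratic Control with Stagewise Wasserstein Balls below a Threshold Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state-feedback linear-quadratic control against an opponent who, at every stage, reacts to the state by picking the disturbance distribution from a Wasserstein ball around an empirical distribution. This problem has nonlinear optimal policies and is usually replaced by a penalized problem with a Riccati solution. We solve the original finite-horizon problem when the radius $\theta$ is below an explicit threshold $\hat\theta$, computed from Riccati equations and the sample covariances. An optimal policy uses an $H_\infty$ gain to track the solution of a concave program on the scenario tree. The tree is exponentially large, but for $\theta\le\hat\theta$ and fixed $\varepsilon>0$, a randomized $(1+\varepsilon)$-optimal policy needs only polynomially many arithmetic operations in the dimensions, horizon and sample size. The threshold is sharp in the worst case. For $\theta\le r\hat\theta$ with $1<r\le2$, any ratio above $1+(r-1)^2/(2r-1)$ is attainable, whereas a polynomial-time policy with ratio $1+c(r-1)^2$, for an absolute constant $c>0$, would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Below the corresponding stationary threshold, the algorithm extends to the average cost of stabilizable and observable systems.

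## 1 Introduction

A controller designed from a few disturbance samples should keep working when the true distribution differs from the empirical one. Wasserstein distributionally robust control expresses this requirement as a game. At each stage, an opponent who sees the state selects any distribution within distance $\theta$ of the empirical distribution. Yang [2] showed that dynamic programming solves this game. However, the value function is not quadratic even for linear dynamics and quadratic costs, and discretizing it is possible only in low dimension.

For this reason, Kim and Yang [1] replace the Wasserstein constraint by a penalty. They solve the penalized game by the Riccati equation of $H_\infty$-control and deduce an upper bound for the constrained game, which remains unsolved. Later work has studied the penalized game further [3] or treated the constrained one numerically, with the Riccati solution as an inexact reference [4]. Cutting-plane methods apply [5], but their worst-case bounds are exponential in the state dimension [6]. Exact solutions are known for other ambiguity models, in which affine policies are optimal. Examples are independent noise with Gaussian nominal distributions [7] and a single ball around an elliptical distribution of the whole trajectory [8]. To our knowledge, the literature contains neither a structural solution nor an approximation scheme for the stagewise game in arbitrary dimension and horizon.

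In this paper, we obtain both when $\theta$ is below an explicit threshold $\hat\theta$. The idea is to impose the constraint and the penalty together. The opponent can always profit by spreading the samples apart, so a moderate penalty does not stop it from using the entire radius. Such a penalty only shifts the value by a constant. On the other hand, a penalty above the squared optimal $H_\infty$ level makes the opponent's multistage problem concave. For $\theta<\hat\theta$, one penalty does both. An optimal controller then follows a branch of the opponent's optimal scenario tree with the Riccati gain of [1], choosing the branch online (Theorem 1).

We next implement this controller without building the tree. This gives a randomized polynomial-time approximation scheme for $\theta\le\hat\theta$, with no stability or conditioning assumption (Theorem 2), and an average cost version for stabilizable and observable systems (Theorem 3). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such scheme exists if the finite-horizon threshold is enlarged by any constant factor (Theorem 4). The method also gives a two-sided estimate, valid at every radius, of the slack in the bound of [1] (Proposition 1).

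Several ingredients have precedents. In single-stage problems, a large penalty makes the inner maximization concave [9], and a small radius forces a large multiplier [10]. Describing a game through an opponent's random program and steering toward a guide are ideas of the Krasovskii school [11]; tube-based control [12] also tracks a reference with a fixed gain. Recursive evaluation of gradient iterations on an implicit scenario tree is due to Zhang and Jaillet [13] and Cetin, Chen and Goldberg [14]. We combine it with the sample allocation of multilevel Picard methods [15, 16]. The methods of [13, 14] require convexity and an observed exogenous scenario. Our game has neither, and Section 3 supplies substitutes for both.

## 2 Problem Formulations

We write $|\cdot|$ for Euclidean and spectral norms, $|x|_P^2:=x^\top Px$, and $a_+:=\max\{a,0\}$. Proofs are in Appendix A.

### 2.1 Stagewise Wasserstein Ambiguity

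Consider the system
$$x_{t+1}=Ax_t+Bu_t+\Xi w_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w_t\in\mathbb R^k$ and a given initial state $x_0$. The total cost is
$$C:=\sum_{t<T}c(x_t,u_t)+|x_T|_{Q_f}^2,\qquad c(x,u):=|x|_Q^2+|u|_R^2,$$
where $Q,Q_f\succeq0$ and $R\succ0$. Thus $C=|z|^2$ for the output $z$ with blocks $z_t:=(Q^{1/2}x_t,R^{1/2}u_t)$, $t<T$, and $z_T:=Q_f^{1/2}x_T$.

Let $\nu_t:=\frac1N\sum_{i=1}^N\delta_{\hat w_t^{(i)}}$ have mean $\bar w_t$ and centered covariance $\Sigma_t$. For $\theta>0$, let
$$\mathcal D_t:=\{\mu: W_2(\mu,\nu_t)\le\theta\},$$
where $W_2$ is the Wasserstein metric of order 2. A control policy $\pi$ may be randomized and may use all states observed so far. The opponent selects the conditional distribution of $w_t$ from $\mathcal D_t$. It knows the entire past, including $u_t$ and all random numbers already drawn. The problem is
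$$J^\star:=\inf_\pi J(\pi),\qquad J(\pi):=\sup_{\text{opponents}}\mathbb E[C].\tag{2.1}$$

Its Bellman recursion is $V_T(x)=|x|_{Q_f}^2$ and
$$V_t(x)=\min_u\Big[c(x,u)+\sup_{\mu\in\mathcal D_t}\int V_{t+1}(Ax+Bu+\Xi w)\,d\mu(w)\Big].\tag{2.2}$$
The functions $V_t$ are convex and grow at most quadratically. By continuity, nearly optimal distributions can be chosen piecewise constant in $(x,u)$, and the usual verification argument gives $J^\star=V_0(x_0)$; compare [2]. Hence $J^\star/T$ is also the value of the Markov formulation in [1, Section 2.3].

Optimal feedback is nonlinear even in the simplest case. If $T=1$, $A=B=\Xi=R=Q_f=1$ and the sample is $\{-1,1\}$, the optimal input minimizes $u^2+(\sqrt{(x+u)^2+1}+\theta)^2$.

### 2.2 Riccati Equations and the Threshold Radius

For $\lambda\in(0,\infty]$, let $\Phi:=BR^{-1}B^\top-\Xi\Xi^\top/\lambda$, $P_T^\lambda:=Q_f$ and
$$P_t^\lambda:=Q+A^\top(I+P_{t+1}^\lambda\Phi)^{-1}P_{t+1}^\lambda A,\qquad K_t^\lambda:=-R^{-1}B^\top(I+P_{t+1}^\lambda\Phi)^{-1}P_{t+1}^\lambda A.$$
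The case $\lambda=\infty$ is the standard linear-quadratic regulator (LQR). As in [1], let
$$\hat\lambda:=\inf\{\lambda:\lambda I-\Xi^\top P_t^\lambda\Xi\succ0,\ t=1,\dots,T\}.$$

We use two classical facts [17, Chapter 3], [1]. First, $\hat\lambda$ is the infimum, over linear state-feedback laws, of $\sup_{w\neq0}|z|^2/|w|^2$ with $x_0=0$. Second, every $\lambda>\hat\lambda$ satisfies the inequalities defining $\hat\lambda$, the matrices $P_t^\lambda$ are positive semi-definite, and
$$c(d,K_t^\lambda d)+|(A+BK_t^\lambda)d+\Xi a|_{P_{t+1}^\lambda}^2\le|d|_{P_t^\lambda}^2+\lambda|a|^2\qquad\forall d,a.\tag{2.3}$$

Let $M_t:=\Xi^\top P_{t+1}^\infty\Xi$, so that $|w|^2_{M_t}$ is the least cost of an impulse $w$ at stage $t$. The first fact gives $\max_t|M_t|\le\hat\lambda\le\sum_t|M_t|$, so $\hat\lambda$ can be approximated by bisection. We assume $\hat\lambda>0$, since otherwise the disturbance does not affect the LQR cost. For $\lambda>|M_t|$, define
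$$s_t(\lambda):=\frac{\operatorname{tr}[M_t(\lambda I-M_t)^{-1}\Sigma_t]}{\sqrt{\operatorname{tr}\Sigma_t}},$$
with $s_t:=0$ if $\Sigma_t=0$. The *threshold radius* is
$$\hat\theta:=\min_{0\le t<T}\ \lim_{\lambda\downarrow\hat\lambda}s_t(\lambda)\in[0,\infty].\tag{2.4}$$
It is positive exactly when $M_t\Sigma_t\ne0$ for all $t$. For example, if $M_t=pI$ and $\operatorname{tr}\Sigma_t=\sigma^2$, then $\hat\theta=\sigma p/(\hat\lambda-p)$.

### 2.3 A Penalized Problem on the Scenario Tree

Let $i_0,\dots,i_{T-1}$ be independent and uniform on $\{1,\dots,N\}$, and let $\xi_t:=\hat w_t^{(i_t)}$. A *node* of depth $t$ is a string $\omega=(i_0,\dots,i_{t-1})$. Its children are denoted by $\omega i$, and $\mathbb E_t$ is the expectation given this node.

A *control plan* $u$ assigns $u_t$ to each node of depth $t$. A *perturbation* $v$ assigns $v_t\in\mathbb R^k$ to each node of depth $t+1$. For processes on the tree, set
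$$\|v\|^2:=\mathbb E\sum_t|v_t|^2,\qquad \|v_t\|_t^2:=\mathbb E_t|v_t|^2,$$
and let $\langle\cdot,\cdot\rangle$ be the inner product associated with $\|\cdot\|$. Let $\mathcal B$ be the set of perturbations with $\|v_t\|_t\le\theta$ at every node. The projection onto $\mathcal B$ is $\operatorname{Proj}(v)_t=v_t/\max\{1,\|v_t\|_t/\theta\}$.

Let $F(v)$ be the least expected cost of a control plan when $w=\xi+v$. For $v\in\mathcal B$, the opponent can generate this disturbance, so $F(v)\le J^\star$. We now pay the opponent for any unused part of the radius:
$$U(\lambda):=\max_{v\in\mathcal B}\big[F(v)+\lambda(T\theta^2-\|v\|^2)\big].\tag{2.5}$$
Directly from the definition,
$$U(\lambda)\ge F(0)+\lambda T\theta^2,\qquad 0\le U(\lambda')-U(\lambda)\le(\lambda'-\lambda)T\theta^2\quad(\lambda'\ge\lambda).\tag{2.6}$$

Let $K_t^\infty x+L_t$ be the optimal policy for the empirical distributions, and write any input as
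$$u_t=K_t^\infty x_t+L_t+R_t^{-1/2}e_t,\qquad R_t:=R+B^\top P_{t+1}^\infty B.$$
Then, on every path of the tree,
$$z=z^0+\mathcal Ee+\mathcal Gv,\tag{2.7}$$
where $z^0$ is affine in $\xi$, and the block matrices $\mathcal E$ and $\mathcal G$ are impulse responses of the LQR loop.

**Lemma 1.** *We have $F(v)=F(0)+2\langle g,v\rangle+\langle v,\mathcal Hv\rangle$, where $g_t=\mathbb E_{t+1}(\mathcal G^\top z^0)_t$ and $0\preceq\mathcal H\preceq\hat\lambda I$. For $\lambda>\hat\lambda$, problem (2.5) is strictly concave, and its solution is the unique fixed point*
$$v^\star=\operatorname{Proj}\big((g+\mathcal Hv^\star)/\lambda\big).\tag{2.8}$$

We denote the plan attaining $F(v^\star)$ by $u^\star$ and its output by $z^\star$.

## 3 Exact Solution below the Threshold

### 3.1 Exactness of the Penalty

We first bound the effect of the payment in a single stage. The bound is uniform over the continuation cost, so it holds at every state.

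**Lemma 2.** *Let $f:\mathbb R^k\to\mathbb R$ grow at most quadratically, and suppose that $f(w)-|w|_{M_t}^2$ is convex. If $\lambda>|M_t|$ and $\frac1N\sum_i|v_i|^2\le\theta^2$, then*
$$\frac1N\sum_i\big[f(\hat w_t^{(i)}+v_i)+\lambda(\theta^2-|v_i|^2)\big]\le\sup_{\mu\in\mathcal D_t}\int f\,d\mu+\lambda(\theta-s_t(\lambda))_+^2.$$

### 3.2 Optimal Policy

A control plan is not a policy. The controller never sees a sample index, and the actual disturbance need not lie on the tree. We therefore let the controller choose the indices itself.

Fix $\lambda>\hat\lambda$ and a *reference*, consisting of a control plan $\bar u$ and a perturbation $\bar v\in\mathcal B$. Let $\bar x$ and $\bar z$ be the resulting state and output. On each path, define
$$p_T:=Q_f\bar x_T,\qquad p_t:=Q\bar x_t+(K_t^\lambda)^\top R\bar u_t+(A+BK_t^\lambda)^\top p_{t+1}.$$
Let $y_t:=\mathbb E_{t+1}[\Xi^\top p_{t+1}]-\lambda\bar v_t$ and
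$$q_t:=\mathbb E_t\Big[\sum_{s=t}^T|\bar z_s|^2+\sum_{s=t}^{T-1}\big(\lambda(\theta^2-|\bar v_s|^2)+2\theta\|y_s\|_s-2y_s^\top\bar v_s\big)\Big].\tag{3.1}$$
Since $\bar v\in\mathcal B$, we have $q_t\ge0$. To each node $\omega$ of depth $t$, attach the quadratic function
$$Z_t(\omega,x):=|d|_{P_t^\lambda}^2+2d^\top\mathbb E_tp_t+q_t,\qquad d:=x-\bar x_t(\omega).\tag{3.2}$$

The *tracking policy* keeps a current node $\omega$, initially the root. It applies
$$u_t=\bar u_t(\omega)+K_t^\lambda\big(x_t-\bar x_t(\omega)\big),\tag{3.3}$$
observes $x_{t+1}$, and moves to a child $\omega i$ minimizing $Z_{t+1}(\omega i,x_{t+1})$.

**Lemma 3.** *For every node $\omega$, state $x$ and $\mu\in\mathcal D_t$, the input (3.3) satisfies*
$$c(x,u)+\int\min_iZ_{t+1}(\omega i,Ax+Bu+\Xi w)\,d\mu(w)\le Z_t(\omega,x).$$
*Consequently, $Z_t$ bounds the worst-case cost-to-go of the tracking policy, and $Z_t\ge0$. For the reference $(u^\star,v^\star)$, we have $q_0=U(\lambda)$.*

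**Theorem 1** (Optimal policy). *Let $\lambda>\hat\lambda$, and let $\pi^\lambda$ be the tracking policy with reference $(u^\star,v^\star)$. For every $\theta>0$,*
$$J^\star\le J(\pi^\lambda)\le U(\lambda)\le J^\star+\lambda\sum_{t<T}(\theta-s_t(\lambda))_+^2.\tag{3.4}$$
*If $\theta<\hat\theta$, there is a $\lambda>\hat\lambda$ with $\theta\le\min_ts_t(\lambda)$. For every such $\lambda$, we have $J^\star=U(\lambda)$, and $\pi^\lambda$ is optimal for (2.1).*

Thus the Riccati gain of [1] is part of an exactly optimal policy for the constrained game. Only its offset must change, from a precomputed vector to one that depends on the current node.

**Corollary 1** (Worst-case distribution and curvature). *Suppose that $\lambda>\hat\lambda$ and $\theta\le\min_ts_t(\lambda)$.*

*(a) We have $\|v_t^\star\|_t=\theta$ at every node. The disturbance $\xi+v^\star$, which has at most $N$ conditional atoms and ignores the inputs, forces every policy to incur expected cost at least $J^\star$.*

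*(b) The function $V_0$ is differentiable, and for all $x,d$,*
$$|d|_{P_0^\infty}^2\le V_0(x+d)-V_0(x)-\nabla V_0(x)^\top d\le|d|_{P_0^\lambda}^2.$$

### 3.3 Relation to the Riccati Bound

Kim and Yang allow the opponent arbitrary distributions $\mu_t$ and subtract $\lambda\sum_tW_2(\mu_t,\nu_t)^2$ from the cost. Let $\bar U(\lambda)$ be the value of that game plus $\lambda T\theta^2$. They prove that their affine policy has worst-case cost at most $\bar U(\lambda)$ in (2.1). Let $\mu_t^\circ$ be the distributions generated in closed loop by their optimal policy pair, and let
$$D(\lambda):=\sum_{t<T}\mathbb E\big[(W_2(\mu_t^\circ,\nu_t)-\theta)^2\big].$$

**Proposition 1.** *For all $\theta>0$ and $\lambda>\hat\lambda$,*
$$(\lambda-\hat\lambda)D(\lambda)\le\bar U(\lambda)-J^\star\le\lambda D(\lambda).$$

Their bound is therefore exact if and only if the penalized opponent uses precisely the radius $\theta$ at every reachable state. The quantity $D(\lambda)$ can be estimated by simulating a linear system.

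## 4 Polynomial-Time Implementation

We count real arithmetic operations. A random draw counts as one operation, and standard matrix computations, including norms and square roots, have polynomial cost. Rounding errors are not analyzed.

### 4.1 Finite-Horizon Case

Replace each block of $\mathcal E$ and $\mathcal G/\sqrt{\hat\lambda}$ by its norm. Let $\chi$ be the maximum of $1$ and all row and column sums of the two resulting matrices. Each block has norm at most $1$, so $\chi\le T+1$. If these impulse responses decay exponentially with uniform constants, then $\chi$ is bounded independently of the horizon and dimensions.

The map in (2.8) is a contraction whose factor $\hat\lambda/\lambda$ does not involve the size of the tree. We evaluate its iterates by sampling, and only at nodes that the tracking policy requests.

**Proposition 2.** *Let $\varepsilon,\delta\in(0,1)$, and let $\lambda$ satisfy $\hat\lambda\le(1-\delta)\lambda$. There is a randomized policy with $J(\pi)\le(1+\varepsilon)U(\lambda)$ whose total number of operations is at most*
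$$\operatorname{poly}(n,m,k,N,T,1/\varepsilon)\cdot(2N\chi/\delta)^{O(\delta^{-1}\log(2/\varepsilon))}.\tag{4.1}$$

**Theorem 2** (Approximation scheme). *Suppose that $\hat\theta>0$. Let $r:=\max\{1,\theta/\hat\theta\}$ and $\varepsilon\in(0,1)$.*

*(a) A randomized policy with*
$$J(\pi)\le(1+\varepsilon)\Big(1+\frac{(r-1)^2}{2r-1}\Big)J^\star$$
*can be constructed and run in $\operatorname{poly}(n,m,k)\,(2NT/\varepsilon)^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ operations. In particular, (2.1) has a randomized polynomial-time approximation scheme on instances with $\theta\le\hat\theta$.*

*(b) If $\theta\le\min_ts_t(\hat\lambda/(1-\delta))$ for a given $\delta\in(0,1)$, then $J(\pi)\le(1+\varepsilon)J^\star$ is attainable within the bound (4.1). For fixed $\delta$ and bounded $N$ and $\chi$, this bound is also polynomial in $1/\varepsilon$.*

### 4.2 Infinite-Horizon Case

Consider the average cost
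$$\rho(\pi):=\sup_{\text{opponents}}\limsup_{T\to\infty}\frac1T\mathbb E\sum_{t<T}c(x_t,u_t),\qquad\rho^\star:=\inf_\pi\rho(\pi).$$

**Assumption 1.** The sample does not depend on $t$, $\Xi\neq0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is observable.

Let $P\succ0$ be the stabilizing solution of the LQR algebraic Riccati equation, and take $Q_f=P$ in the finite-horizon problems. Then $s_t=s$ depends on neither $t$ nor $T$. Since the LQR loop is stable, the suprema $\hat\lambda_\infty$ and $\chi_\infty$ of $\hat\lambda$ and $\chi$ over $T$ are finite. Let $\hat\theta_\infty:=\lim_{\lambda\downarrow\hat\lambda_\infty}s(\lambda)$. This radius is positive unless all the vectors $\Xi\hat w^{(i)}$ coincide.

**Theorem 3.** *Suppose that Assumption 1 holds and $\theta<\hat\theta_\infty$. Choose $\lambda$ and $\delta\in(0,1)$ with $\theta\le s(\lambda)$ and $\hat\lambda_\infty\le(1-\delta)\lambda$. For every $\varepsilon\in(0,1)$, there is a randomized policy with $\rho(\pi)\le\rho^\star+\varepsilon$ that uses at most*
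$$c'\,(2/\varepsilon)^{O(\delta^{-1}\log(2N\chi_\infty/\delta))}$$
*operations per stage. The constant in the exponent is absolute, and $c'$ depends on the problem data but not on $\varepsilon$.*

The threshold need not be small. For $A=B=\Xi=Q=R=1$, we have $P=(1+\sqrt5)/2$ and $\hat\lambda_\infty=2$. Hence $\hat\theta_\infty$ equals $2+\sqrt5\approx4.24$ sample standard deviations.

## 5 Hardness above the Threshold

Above the threshold, the opponent may prefer shifting the samples to spreading them apart. The signs of these shifts can encode a combinatorial problem. In this section, a polynomial-time policy is a randomized Turing machine that receives a rational instance and produces its inputs in polynomial time.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix $r\in(1,2]$. If a polynomial-time policy satisfies*
$$J(\pi)\le\big(1+c(r-1)^2\big)J^\star$$
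*on all finite-horizon instances with $\theta\le r\hat\theta$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for $m=k=1$ and the sample $\{-1,1\}$ at every stage.*

The loss in Theorem 2(a) and the lower bound in Theorem 4 are both quadratic in $r-1$. Sharpness here concerns the class of instances; an individual instance above its threshold may still be easy.

## 6 Conclusions

Below the radius (2.4), a suitable penalty leaves the stagewise Wasserstein game unchanged and makes the opponent's problem concave. This yields (i) an optimal policy built from an $H_\infty$ gain, (ii) a worst-case disturbance with at most $N$ conditional atoms, and (iii) a randomized approximation scheme in arbitrary dimension and horizon. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the last conclusion fails for every larger multiple of this radius. Our operation counts are large, and practical implementations remain to be developed. Partial observation and hardness for the average cost criterion are not addressed here.

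## Appendix A Proofs

### A.1 Proof of Lemma 1

The LQR identity
$$c(x,u)+|Ax+Bu|^2_{P_{t+1}^\infty}=|x|^2_{P_t^\infty}+|u-K_t^\infty x|^2_{R_t}\tag{A.1}$$
shows that $\mathcal E^\top\mathcal E=I$ and that the block columns of $\mathcal G$ satisfy $\mathcal G_t^\top\mathcal G_t=M_t$. In particular, $|\mathcal G|^2\le T\hat\lambda$.

For fixed $v$, the change of variables $u\leftrightarrow e$ is a bijection of control plans. Since $e=0$ is optimal for $v=0$, we have $\mathbb E_t(\mathcal E^\top z^0)_t=0$. With $\Lambda:=\mathcal E^\top\mathcal G$, the minimizer of $\|z\|^2$ in (2.7) is therefore
$$e(v)_t=-\mathbb E_t(\Lambda v)_t.$$
Substitution gives the stated expansion, with
$$\langle v,\mathcal Hv\rangle=\|\mathcal Ee(v)+\mathcal Gv\|^2=\|\mathcal Gv\|^2-\|e(v)\|^2.\tag{A.2}$$
This is the least expected cost from the zero state under the disturbance $v$. Summing (2.3) bounds it by $\lambda\|v\|^2$ for every $\lambda>\hat\lambda$. Hence $0\preceq\mathcal H\preceq\hat\lambda I$. Finally, (2.8) is equivalent to the optimality condition
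$$\langle g+\mathcal Hv^\star-\lambda v^\star,\,v-v^\star\rangle\le0\qquad\forall v\in\mathcal B.\tag{A.3}$$
∎

### A.2 Proof of Lemma 2

Drop the stage index and write $\xi_i:=\hat w^{(i)}$. Define the convex function
$$\phi(\ell):=\ell\theta^2+\frac1N\sum_i\sup_w\big[f(w)-\ell|w-\xi_i|^2\big].$$
Wasserstein duality [18, Theorem 1] gives $\sup_{\mu\in\mathcal D}\int f\,d\mu=\inf_{\ell\ge0}\phi(\ell)$. The left side of the lemma is at most $\phi(\ell)$ for every $\ell\ge\lambda$. It thus suffices to prove
$$\phi(\lambda)\le\phi(\ell_0)+\lambda(\theta-s(\lambda))_+^2\tag{A.4}$$
whenever $0\le\ell_0<\lambda$ and $\phi(\ell_0)<\infty$.

Write $f(w)=|w|_M^2+\psi(w)$ with $\psi$ convex. Finiteness of $\phi(\ell_0)$ implies $\ell_0\ge|M|$. Fix $\ell\in(\ell_0,\lambda]$. Then $S:=\ell I-M\succ0$, and each supremum in $\phi(\ell)$ is attained, say at $w_i$. Let $b_i+2a_i^\top w$ be an affine function supporting $\psi$ at $w_i$.

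In the $i$th maximization, replacing $\psi$ by the $j$th supporting function gives a minorant with maximum
$$b_j+|a_j+\ell\xi_i|_{S^{-1}}^2-\ell|\xi_i|^2.$$
For $j=i$, the minorant touches the original objective at its maximizer. Consequently,
$$w_i=S^{-1}(a_i+\ell\xi_i),\qquad b_i+|a_i+\ell\xi_i|^2_{S^{-1}}\ge b_j+|a_j+\ell\xi_i|^2_{S^{-1}}.$$
Adding the inequality with $i$ and $j$ exchanged yields $(a_i-a_j)^\top S^{-1}(\xi_i-\xi_j)\ge0$. The displacements $d_i:=w_i-\xi_i=S^{-1}a_i+MS^{-1}\xi_i$ therefore satisfy
$$(d_i-d_j)^\top(\xi_i-\xi_j)\ge|\xi_i-\xi_j|^2_{MS^{-1}}.$$
Averaging over $i,j$ gives $\frac1N\sum_id_i^\top(\xi_i-\bar w)\ge\operatorname{tr}(MS^{-1}\Sigma)$. By the Cauchy–Schwarz inequality,
$$\frac1N\sum_i|d_i|^2\ge s(\ell)^2\ge\frac{\lambda^2s(\lambda)^2}{\ell^2}.$$
The second inequality holds because $\ell s(\ell)$ is nonincreasing, as is seen by diagonalizing $M$.

The number $\theta^2-\frac1N\sum_i|d_i|^2$ is a subgradient of $\phi$ at $\ell$. Moreover, $\phi(\ell)\le\phi(\ell_0)+(\ell-\ell_0)\theta^2$. Integrating from $\ell$ to $\lambda$ and letting $\ell\downarrow\ell_0$, we obtain
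$$\phi(\lambda)-\phi(\ell_0)\le\int_0^\lambda\Big(\theta^2-\frac{\lambda^2s(\lambda)^2}{\ell^2}\Big)_+d\ell=\lambda(\theta-s(\lambda))_+^2.$$
This is (A.4). ∎

### A.3 Proof of Lemma 3

Couple $w\sim\mu$ with a uniform index $i$ so that $v:=w-\hat w_t^{(i)}$ satisfies $\mathbb E|v|^2\le\theta^2$. Bound the minimum over the children by the value at this index, and let $a:=v-\bar v_t(\omega i)$. The next deviation from the reference is $(A+BK_t^\lambda)d+\Xi a$, and
$$c(x,u)=|\bar z_t|^2+2d^\top\big(Q\bar x_t+(K_t^\lambda)^\top R\bar u_t\big)+c(d,K_t^\lambda d).$$
By (2.3) and the definitions of $p_t$ and $y_t$, the left side of the asserted inequality is at most
$$|d|_{P_t^\lambda}^2+2d^\top\mathbb E_tp_t+|\bar z_t|^2+\mathbb E_tq_{t+1}+\mathbb E\big[\lambda|a|^2+2a^\top(y_t+\lambda\bar v_t)\big],$$
where the last expectation is over the coupling. That expectation equals
$$\mathbb E\big[\lambda(|v|^2-|\bar v_t|^2)+2y_t^\top(v-\bar v_t)\big]\le\lambda(\theta^2-\|\bar v_t\|_t^2)+2\theta\|y_t\|_t-2\mathbb E_t[y_t^\top\bar v_t].$$
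By (3.1), the total is at most $Z_t(\omega,x)$. Since $Z_T(\omega,x)=|x|_{Q_f}^2$, backward induction gives the cost-to-go bound.

Let $\mathcal G^\lambda$ map the disturbance to the output under the feedback $K^\lambda$ from the zero state. By (2.3), $|\mathcal G^\lambda|\le\sqrt\lambda$. Unrolling the recursion for $p_t$ gives
$$\Xi^\top p_{t+1}=\big((\mathcal G^\lambda)^\top\bar z\big)_t.\tag{A.5}$$
We also have
$$q_0=\|\bar z\|^2+\lambda(T\theta^2-\|\bar v\|^2)+2\max_{v\in\mathcal B}\langle y,v-\bar v\rangle.\tag{A.6}$$

Now take the reference $(u^\star,v^\star)$, and denote its process $y$ by $y^\star$. For any perturbation $a$, some control plan produces the output $z^\star+\mathcal G^\lambda a$ under $v^\star+a$. Hence $F(v^\star+a)\le\|z^\star+\mathcal G^\lambda a\|^2$, with equality at $a=0$. The gradients at $a=0$ agree, so (A.5) gives $y^\star=g+\mathcal Hv^\star-\lambda v^\star$. By (A.3), the maximum in (A.6) is zero. Thus $q_0=U(\lambda)$. ∎

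### A.4 Proof of Theorem 1

Lemma 3 gives $J(\pi^\lambda)\le q_0=U(\lambda)$. It remains to prove the last inequality in (3.4).

We claim that $V_t(x)-|x|_{P_t^\infty}^2$ is convex. This holds for $t=T$. If it holds for $t+1$, the supremum in (2.2) is $|Ax+Bu|^2_{P_{t+1}^\infty}$ plus a convex function of $(x,u)$. By (A.1), the bracket in (2.2) minus $|x|^2_{P_t^\infty}$ is jointly convex. Minimization over $u$ preserves convexity, proving the claim.

Lemma 2 thus applies to $f(w)=V_{t+1}(Ax+Bu+\Xi w)$. Fix $v\in\mathcal B$, and apply the minimizing feedback in (2.2) with $w=\xi+v$. This produces a control plan such that, at every node,
$$c(x_t,u_t)+\mathbb E_t\big[V_{t+1}(x_{t+1})+\lambda(\theta^2-|v_t|^2)\big]\le V_t(x_t)+\lambda(\theta-s_t(\lambda))_+^2.$$
Take expectations and sum over $t$. The plan costs at least $F(v)$, so maximizing over $v$ completes (3.4). The remaining statements follow from (2.4). ∎

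### A.5 Proof of Corollary 1

(a) Choose $\lambda'\in(\hat\lambda,\lambda)$, and let $v'$ solve (2.5) for $\lambda'$. Theorem 1 gives $U(\lambda')=U(\lambda)=J^\star$. On the other hand,
$$U(\lambda)\ge U(\lambda')+(\lambda-\lambda')(T\theta^2-\|v'\|^2).$$
Thus $\|v'\|^2=T\theta^2$, so every constraint is active and $v'$ is also optimal for $\lambda$. By uniqueness, $v'=v^\star$, and $F(v^\star)=J^\star$. Once its random numbers are fixed, any policy facing $\xi+v^\star$ induces a control plan. Its expected cost is therefore at least $F(v^\star)$.

(b) Take $x_0=x$. Lemma 3 gives $V_0(x+d)\le V_0(x)+2d^\top\mathbb Ep_0+|d|_{P_0^\lambda}^2$. A convex function touched from above by a differentiable function is differentiable at the point of contact, with the same gradient. This proves the upper bound. The lower bound follows from the convexity claim in Section A.4. ∎

### A.6 Proof of Proposition 1

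By [1, Lemma 1 and Theorem 1], each step of the penalized recursion consists of a strictly concave quadratic maximization for each sample, followed by a strictly convex quadratic minimization. Denote the optimizers by $w_t^\circ(x,u,i)$ and $u_t^\circ(x)$. Completing these squares and telescoping gives, for all plans $u$ and perturbations $v$,
$$\mathbb EC+\lambda(T\theta^2-\|v\|^2)=\bar U(\lambda)+\sum_t\mathbb E\big[|u_t-u_t^\circ(x_t)|^2_{S_t}-|w_t-w_t^\circ(x_t,u_t,i_t)|^2_{S_t'}\big],$$
with $S_t,S_t'\succ0$. All the squares vanish along the closed loop of the optimizers, which is therefore a stationary point in $(u,v)$. Let $v^\circ$ be its perturbation. By convexity in $u$, its plan attains $F(v^\circ)$. Consequently, the objective in (2.5) is
$$\mathcal L(v)=\bar U(\lambda)-\langle v-v^\circ,(\lambda I-\mathcal H)(v-v^\circ)\rangle.$$
The map $\hat w_t^{(i)}\mapsto w_t^\circ$ is affine with positive definite linear part $\lambda(\lambda I-\Xi^\top P_{t+1}^\lambda\Xi)^{-1}$. It is thus an optimal transport map, and $W_2(\mu_t^\circ,\nu_t)=\|v_t^\circ\|_t$.

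Rescale $v^\circ$ at each node to have conditional norm $\theta$, choosing any direction where it vanishes. The result $v$ satisfies $\|v-v^\circ\|^2=D(\lambda)$. Hence
$$J^\star\ge F(v)=\mathcal L(v)\ge\bar U(\lambda)-\lambda D(\lambda).$$
Conversely, (3.4) and (2.6) give $J^\star\le U(\hat\lambda)$. Since $\mathcal H\preceq\hat\lambda I$,
$$U(\hat\lambda)\le\bar U(\lambda)-(\lambda-\hat\lambda)\min_{v\in\mathcal B}\big[\|v-v^\circ\|^2+T\theta^2-\|v\|^2\big].$$
The bracket is $\|v^\circ\|^2+T\theta^2-2\langle v^\circ,v\rangle$, whose minimum is $D(\lambda)$. ∎

### A.7 Proof of Proposition 2

Let $U:=U(\lambda)$ and $\eta:=\varepsilon/50$. We write $\mathbf E$ for expectation over the random numbers used to construct the reference. By (2.5) and (2.6), each of $F(0)$, $\lambda T\theta^2$ and $\|z^\star\|^2$ is at most $U$.

*Step 1: Sampling $\mathcal H$.* From (A.2),
$$(\mathcal Hv)_t=\sum_s(\mathcal G^\top\mathcal G)_{ts}\mathbb E_{t+1}v_s-\sum_{\tau,s}\Lambda_{\tau t}^\top\Lambda_{\tau s}\mathbb E_{\min\{\tau,t+1\}}v_s.$$
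This is a sum of at most $T+T^2$ terms of the form $H\,\mathbb E_\tau v_s$ with $\tau\le t+1$. Let $a_{ts}$ be the sum of the norms of the coefficients of $v_s$. Then $a_{ts}=a_{st}$, and
$$a_t:=\sum_sa_{ts}\le\hat\lambda(\chi^2+\chi^4)\le\lambda\kappa,\qquad\kappa:=2\chi^4.$$

At a node of depth $t+1$, select a term with probability $|H|/a_t$. Keep the first $\tau$ indices of the node and draw the others afresh, obtaining a path $\omega'$. Return $a_tHv_s(\omega')/|H|$, or zero if $a_t=0$. This estimator is unbiased. If the original node is uniform, then so is $\omega'$. The second moment, averaged over nodes and summed over $t$, is therefore at most
$$\sum_ta_t\sum_sa_{ts}\mathbb E|v_s|^2\le\lambda^2\kappa^2\|v\|^2.$$
Averaging $S$ independent estimates at each node defines a random operator with
$$\mathbf E\|\widehat{\mathcal H}v-\mathcal Hv\|^2\le\lambda^2\kappa^2\|v\|^2/S.\tag{A.7}$$

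*Step 2: Computing the perturbation.* Let $S:=\lceil16\kappa/\delta\rceil^2$, $v^0:=0$ and
$$v^{j+1}:=\operatorname{Proj}\Big(\frac1\lambda\Big[g+\sum_{l=1}^j\widehat{\mathcal H}_{j,l}(v^l-v^{l-1})\Big]\Big).$$
The operators $\widehat{\mathcal H}_{j,l}$ are independent and use $S^{j-l+1}$ samples. Let $\epsilon_j^2:=\mathbf E\|v^j-v^\star\|^2$. The projection is nonexpansive, and $\widehat{\mathcal H}_{j,l}$ is independent of $v^0,\dots,v^j$. Thus (2.8) and (A.7) give
$$\epsilon_{j+1}\le(1-\delta)\epsilon_j+\kappa\sum_{l=1}^jS^{-(j-l+1)/2}(\epsilon_l+\epsilon_{l-1}).$$
For $\beta:=1-\delta/2$, we have $2\kappa\sum_{i\ge1}(\beta\sqrt S)^{-i}\le\delta/2$. Induction gives $\epsilon_j\le\beta^j\theta\sqrt T$. Set
$$j_*:=\lceil2\delta^{-1}\log(1/\eta)\rceil,\qquad\bar v:=v^{j_*}.$$
Then $\bar v\in\mathcal B$ always, and $\lambda\mathbf E\|\bar v-v^\star\|^2\le\eta^2U$.

These processes are evaluated recursively on request. Random numbers are drawn at first use and stored, so repeated requests are consistent. The term $g$ is explicit because $z^0$ is affine in $\xi$, and a projection needs values at $N$ sibling nodes. The number $n_j$ of recursive calls for one value of $v^j$ therefore satisfies $n_0=1$ and
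$$n_{j+1}\le1+N\sum_{l=1}^jS^{j-l+1}(n_l+n_{l-1}).$$
By induction, $n_j\le(5NS)^j$. One evaluation of $\bar v$ thus fits within (4.1). The remaining steps use polynomially many evaluations.

*Step 3: Completing the reference.* At each node of depth $t$, let $\bar e_t$ be the average of $-(\Lambda\bar v)_t$ over $\lceil T/\eta^2\rceil$ random continuations, again stored at first use. This defines $\bar u$. Since $|\Lambda|^2\le T\lambda$, we have $\mathbf E\|\bar e-e(\bar v)\|^2\le\eta^2U$. By (A.2),
$$\|\bar z-z^\star\|\le\sqrt\lambda\|\bar v-v^\star\|+\|\bar e-e(\bar v)\|.$$
Hence $\Delta:=\|\bar z-z^\star\|+\sqrt\lambda\|\bar v-v^\star\|$ satisfies $\mathbf E\Delta^2\le9\eta^2U$.

The first two terms of (A.6) sum to at most $U+2\sqrt U\Delta+\Delta^2$. By (A.5), $\|y-y^\star\|\le\sqrt\lambda\Delta$ and $\|y^\star\|\le2\sqrt{\lambda U}$. For $v\in\mathcal B$, condition (A.3) then gives
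$$\langle y,v-\bar v\rangle\le\langle y-y^\star,v-\bar v\rangle+\langle y^\star,v^\star-\bar v\rangle\le4\sqrt U\Delta.$$
Therefore,
$$\mathbf Eq_0\le U+10\sqrt U\,\mathbf E\Delta+\mathbf E\Delta^2\le(1+39\eta)U.\tag{A.8}$$

*Step 4: Estimating $Z_t$.* The opponent can steer the policy to atypical nodes, so this step needs bounds on every path. Fix the entire reference. On every path, $\lambda|\bar v|^2\le NU$. It follows that $|\mathcal G\bar v|\le\sqrt{TNU}$ and $|\bar e|\le T\sqrt{NU}$. Also,
$$z^0=\mathbb Ez^0+\sum_t\mathcal G_t(\xi_t-\bar w_t)$$
is a sum of $T+1$ terms that are orthogonal in mean square. The squared norm of each is at most $N$ times its mean, so $|z^0|^2\le(T+1)NU$. With $h:=4T\sqrt{NU}$, we conclude that
$$|\bar z|\le h,\qquad\sqrt\lambda|\bar v|\le h,\qquad|\Xi^\top p_{t+1}|\le\sqrt\lambda h,\qquad|d^\top p_t|\le h|d|_{P_t^\lambda}.$$
For the last bound, $d^\top p_t$ is the inner product of $\bar z$ with the free response from $d$ at time $t$ under $K^\lambda$. By (2.3), that response has norm at most $|d|_{P_t^\lambda}$.

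To estimate (3.2), average its integrand over $S'$ fresh continuations of the node. On each continuation, estimate the at most $NT$ required values of $\mathbb E_{s+1}[\Xi^\top p_{s+1}]$ with $S'$ further continuations each. Apart from the known term $|d|^2_{P_t^\lambda}$, the exact integrand is bounded by $2h|d|_{P_t^\lambda}+O(Th^2)$. Each inner estimate has root mean square error at most $h\sqrt{\lambda/S'}$. Since $\sqrt\lambda\theta\le h$ and $\|\cdot\|_s$ is a norm, these errors change the integrand by at most $4Th^2/\sqrt{S'}$ in root mean square. The estimate $\widehat Z_t$ thus has root mean square error
$$O(T)\,h\,(h+|d|_{P_t^\lambda})/\sqrt{S'}.$$
Since $q_t\ge0$, we have $Z_t+h^2\ge(|d|_{P_t^\lambda}-h)^2$. Together with $Z_t\ge0$, this gives $h+|d|_{P_t^\lambda}\le3\sqrt{Z_t+h^2}$.

*Step 5: Running the policy.* Apply (3.3), and after observing the next state move to the child with the smallest estimate. Denote the children's exact and estimated values by $Z^i$ and $\widehat Z^i$, and let
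$$\zeta:=\max_i\frac{|\widehat Z^i-Z^i|}{\sqrt{Z^i+h^2}}.$$
Conditionally on the reference and the history, the mean of $\zeta^2$ is $O(NT^2h^2/S')$. Since $h^2/U=16T^2N$, a choice of $S'$ polynomial in $N,T,1/\eta$ makes its root mean square at most $\eta U/(Th)$. This choice does not require knowing $U$.

If $i$ is the selected child and $j$ minimizes $Z^j$, then $Z^i-Z^j\le\zeta(\sqrt{Z^i+h^2}+\sqrt{Z^j+h^2})$. Hence
$$\sqrt{Z^i+h^2}\le\sqrt{Z^j+h^2}+\zeta.$$
This remains true after adding the same nonnegative number under both roots.

Fix an opponent, even one that knows the entire reference. Let $\alpha_t^2$ be the expectation, over all randomness, of the cost incurred before stage $t$ plus $Z_t+h^2$. Lemma 3 and Minkowski's inequality give $\alpha_{t+1}\le\alpha_t+\eta U/(Th)$. Since $\mathbf Eq_0\le h^2$,
$$\mathbb EC\le\big(\sqrt{\mathbf Eq_0+h^2}+\eta U/h\big)^2-h^2\le\mathbf Eq_0+4\eta U.$$
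By (A.8), this is at most $(1+\varepsilon)U$. ∎

### A.8 Proof of Theorem 2

(a) Let $\lambda\downarrow\hat\lambda$ in (3.4). Using (2.6),
$$U(\hat\lambda)\le J^\star+(1-1/r)^2\hat\lambda T\theta^2\le J^\star+(1-1/r)^2U(\hat\lambda).$$
Hence $U(\hat\lambda)\le r^2J^\star/(2r-1)$. By bisection, find $\lambda\in[(1+\varepsilon)\hat\lambda,(1+2\varepsilon)\hat\lambda]$. Then (2.6) gives $U(\lambda)\le(1+2\varepsilon)U(\hat\lambda)$. Apply Proposition 2 with $\delta=\varepsilon/2$ and $\chi\le T+1$, and replace $\varepsilon$ by $\varepsilon/5$.

(b) By bisection, find $\lambda\in[\hat\lambda/(1-\delta/2),\hat\lambda/(1-\delta)]$. Theorem 1 gives $U(\lambda)=J^\star$. Apply Proposition 2 with $\delta/2$. ∎

### A.9 Proof of Theorem 3

Let $K$ be the stationary LQR gain and $A_K:=A+BK$. Let $J_T^\star$ be the value for horizon $T$, terminal weight $P$ and zero initial state. Stability of the LQR loop gives $J_T^\star\le c_0T$ for some $c_0\ge1$. This and the following constants are independent of $T$.

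Adding $(A_K^tx,KA_K^tx)$ to a state and input trajectory from zero produces a trajectory from $x$ with the same disturbance. This correspondence is causal and invertible. By (A.1), it changes the total cost by
$$|x|_P^2+2\sum_{t<T}(A_K^{t+1}x)^\top P\Xi w_t.\tag{A.9}$$
Every admissible distribution has a mean of norm at most $|\bar w|+\theta$. The expectation of the second term in (A.9) is therefore at most $c_1|x|_P$ in absolute value.

Divide time into blocks of length $T\ge n$, with $T$ so large that $|A_K^Tx|_P\le|x|_P/2$ for all $x$. Let $C_b$ be the expected running cost in block $b$, and let $a_b:=\mathbb E|x_{bT}|_P^2$.

For the upper bound, use in each block a fresh copy of the policy from Proposition 2 with accuracy $\varepsilon'$, translated as above. With $J:=(1+\varepsilon')J_T^\star$, Theorem 1 and (A.9) give
$$C_b+a_{b+1}\le J+a_b+c_1\sqrt{a_b},\qquad\sqrt{a_{b+1}}\le\sqrt J+\tfrac12\sqrt{a_b}.$$
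Thus $\limsup_b\sqrt{a_b}\le2\sqrt J$, and telescoping yields
$$\rho(\pi)\le(J+2c_1\sqrt J)/T.\tag{A.10}$$

For the lower bound, let the opponent use independent copies of the disturbance in Corollary 1(a) for the zero initial state. By (A.9), every policy satisfies
$$C_b+a_{b+1}\ge J_T^\star+a_b-c_1\sqrt{a_b}.$$
Suppose that its average cost $\rho$ against this opponent is at most $c_0$. By observability, $x_{(b+1)T}$ is a linear function of the last $n$ values of $(Q^{1/2}x_t,u_t,w_t)$. Hence $a_{b+1}\le c_2(C_b+1)$. The limiting upper average of $a_b$ is then at most $c_2(c_0T+1)$, so $a_b$ has a bounded subsequence. Telescoping along this subsequence and using Jensen's inequality gives
$$T\rho\ge J_T^\star-c_1\sqrt{c_2(c_0T+1)}.$$
This inequality is immediate if $\rho>c_0$, so it holds for $\rho^\star$.

Together with (A.10), it gives $\rho(\pi)\le\rho^\star+c_0\varepsilon'+O(T^{-1/2})$. Choose $\varepsilon'=\varepsilon/(2c_0)$ and $T=O(\varepsilon^{-2})$, and use (4.1). ∎

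### A.10 Proof of Theorem 4

We use the following gap result [19]. There is a rational $\eta\in(0,1)$ such that, given a graph with $n_0$ vertices and maximum degree at most three, and an integer $0\le K_0\le n_0$, it is NP-hard to distinguish these cases:

- YES: some independent set has at least $K_0$ vertices.
- NO: every independent set has at most $K_0-\eta n_0$ vertices.

*Step 1: The instance.* Rational points are dense on the hyperbola $\theta^2-a^2=1$. Choose one with $\theta\in[(1+r)/2,r]$ and $a>0$. Then $r-1\le a^2\le3$. Let $g_0:=\eta^2a^4/1000$.

Introduce a vector $b\in\mathbb R^L$ with one coordinate for each vertex and each edge, so that $L\le5n_0/2$. For an edge $e=\{i,j\}$, let $(Yb)_e:=b_i+b_j+b_e$. The row and column sums of $Y$ are at most three, so $|Y|\le3$. Call $b$ *valid* if $b\in\{-a,a\}^L$ and $Yb+a\mathbf 1=0$. The sets of positive vertex coordinates of valid vectors are exactly the independent sets. Define
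$$\ell(b):=\sum_{\text{vertices }i}b_i-a(2K_0-n_0-\eta n_0),$$
$$q(b,u):=|b|^2-\tfrac1{36}|Yb+a\mathbf1|^2+2u\ell(b)+4L(u^2+a^2).$$
As a quadratic form in $(b,u,a)$, $q$ is positive semi-definite, because
$$\tfrac1{36}|Yb+a\mathbf1|^2\le\tfrac12|b|^2+\tfrac1{18}La^2,\qquad|2u\ell(b)|\le\tfrac12|b|^2+4Lu^2+2La^2.$$

Fix an integer $D$ with $40/\sqrt D\le\eta g_0/16$. Take $T=LD$ stages, divided into $L$ groups of size $D$. Let $\tilde w_j$ be the average disturbance in group $j$. The state consists of two shift registers, which store all past inputs and disturbances, and a constant coordinate with initial value $a$. Take $Q=0$, $R=1$, the sample $\{-1,1\}$, and the terminal cost
$$\sum_{t<T}w_t^2+D\,q(\tilde w,u_0).$$
This is a rational instance of polynomial size.

No input after $u_0$ affects the terminal cost, so $M_t\ge1$. From the zero state, zero feedback gives cost at most $|w|^2+D|\tilde w|^2\le2|w|^2$. Thus $\hat\lambda\le2$, $\hat\theta\ge1$ and $\theta\le r\hat\theta$.

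*Step 2: Reduction to a static problem.* An admissible distribution with mean $\beta$ is the law of $\xi+v$, where $\xi$ is a uniform sign, $\mathbb Ev=\beta$ and $\mathbb Ev^2\le\theta^2$. Hence $|\beta|\le\theta$ and
$$\mathbb Ew^2\le1+\theta^2+2\sqrt{\theta^2-\beta^2}=2+2\theta^2-\beta^2-\psi(\beta),\tag{A.11}$$
where $\psi(\beta):=(\sqrt{\theta^2-\beta^2}-1)^2$. Set
$$\Upsilon(b):=\sum_j\psi(b_j)+\tfrac1{36}|Yb+a\mathbf1|^2,\qquad c_*:=L(4+6a^2).$$

Suppose that the controller applies a fixed $u_0=u\in[-1,1]$ and zero inputs afterwards. For any opponent, let $b_j$ be the average of the conditional means of the disturbances in group $j$. Orthogonality of martingale differences gives $\mathbb E|\tilde w-b|^2\le9L/D$. Also $\mathbb E\tilde w=\mathbb Eb$, $\mathbb E|\tilde w|^2\le9L$ and $|b|^2\le4L$. The matrix of the quadratic part of $q(\cdot,u)$ has norm at most one, so
$$\mathbb Eq(\tilde w,u)\le\mathbb Eq(b,u)+15L/\sqrt D.$$
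The middle expression in (A.11) is concave in $\beta$. Averaging it within each group and adding the input cost gives
$$J^\star/D\le c_*+\max_{b\in[-\theta,\theta]^L}[2u\ell(b)-\Upsilon(b)]+4Lu^2+\eta g_0n_0/16.\tag{A.12}$$
Taking $u=0$ shows that $J^\star/D\le c_*+\eta g_0n_0/16\le56n_0$.

Conversely, for a valid $b$, the opponent can use $w_t=2\xi_t+b_j$ in group $j$. The mean squared displacement is $1+a^2=\theta^2$. By convexity of $q$, every randomized policy satisfies
$$J(\pi)/D\ge c_*+2\ell(b)\mathbb Eu_0+4L\mathbb Eu_0^2.\tag{A.13}$$

*Step 3: The NO case.* Given $b\in[-\theta,\theta]^L$, round each coordinate to a nearest point of $\{-a,a\}$, obtaining $b'$. Since $\psi(\beta)\ge a^2(|\beta|-a)^2/9$, we have $|b-b'|\le3\sqrt{\Upsilon(b)}/a$. Let $N_0$ be the number of nonzero coordinates of $Yb'+a\mathbf1$. Each has magnitude at least $2a$, so
$$2a\sqrt{N_0}\le6\sqrt{\Upsilon(b)}+3|b-b'|\le21\sqrt{\Upsilon(b)}/a.$$
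Deleting at most $N_0$ positive vertices of $b'$ leaves an independent set. Thus $\ell(b')\le-a\eta n_0+2aN_0$, and
$$\ell(b)\le-a\eta n_0+\frac{222\,\Upsilon(b)}{a^3}+\frac{3\sqrt{n_0\Upsilon(b)}}a\le-\frac{a\eta n_0}2+\frac{250\,\Upsilon(b)}{\eta a^3}.$$
For $u=\eta a^3/500$, this gives $2u\ell(b)-\Upsilon(b)\le-2g_0n_0$, while $4Lu^2\le g_0n_0$. By (A.12),
$$J^\star/D\le c_*-g_0n_0+\eta g_0n_0/16.$$

*Step 4: Reading the answer from the first input.* Set $c:=\eta^3/10^6$, so that $c(r-1)^2\le\eta g_0/1000$. For a policy with the asserted ratio, (A.13) and the bounds on $J^\star$ imply, for every valid $b$,
$$2\ell(b)\mathbb Eu_0+4L\mathbb Eu_0^2\le g_0n_0\big(\eta/8-\mathbf 1_{\mathrm{NO}}\big).\tag{A.14}$$

In the YES case, some valid $b$ has $\ell(b)\ge a\eta n_0$, so $\mathbb Eu_0\le g_0/(16a)$. The valid vector of the empty independent set always has $|\ell(b)|\le2an_0$, and it has $\ell(b)<0$ in the NO case. In that case, (A.14) gives $\mathbb Eu_0\ge7g_0/(32a)$. In both cases, the same vector gives $4\mathbb Eu_0^2\le1+8|\mathbb Eu_0|$, and hence $\mathbb Eu_0^2\le5$.

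By Chebyshev's inequality, a number of independent computations of $u_0$ depending only on $r$ distinguishes the two cases with probability at least $2/3$. Therefore $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
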